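# Doubly Exponential Width, Depth, and Sample Complexity of Multi-Layer ResNets in the Mean-Field Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** Up to a fixed training time $S$, a ResNet of width $M$ and depth $L$ trained on $N$ samples follows a mean-field gradient-flow PDE, with error at most $C(S)(M^{-1/2}+L^{-1}+N^{-1/2})$. We determine the worst-case growth of the constant: for $2$-homogeneous activation functions, $\log\log C(S)$ is of order $S$. The lower bound applies separately to the width, the depth, and the sample size. It holds for bias-free softplus, GELU, and SiLU networks in dimension five, and for their $2$-homogeneous versions, with logistic or squared loss. In our example, a perturbation of size $\exp(-e^{cS})$ decides whether the loss is near zero at time $S$ or stays near its initial value forever. The mean-field description is therefore valid for a time of order $\log\log\min\{M,L,N\}$, and in the worst case no longer.

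**Keywords:** ResNet, Mean-Field, Gradient Flow, Lower Bounds, Sample Complexity.

## 1. Introduction

A residual network with $L$ layers and $M$ neurons per layer maps $x\in\mathbb R^d$ to $z_L$, where
$$
z_{l+1}=z_l+\frac1{ML}\sum_{k=1}^Mf(z_l,\theta_{l,k}),\qquad z_0=x. \tag{1}
$$
Given a distribution $\zeta$ of labeled points $(x,y)$, its loss is $\mathcal E_\zeta(\Theta)=\int\mathcal L(z_L,y)\,d\zeta$, and it is trained by $\partial_s\Theta=-ML\nabla\mathcal E_\zeta(\Theta)$. For large $M$ and $L$, the network and its training are modeled by
$$
\partial_tZ=\int f(Z,\theta)\,\rho(d\theta,t),\quad Z(0)=x,\qquad
\partial_s\rho=\nabla_\theta\cdot\Big(\rho\,\nabla_\theta\frac{\delta E_\zeta}{\delta\rho}\Big). \tag{2}
$$
Here $t\in[0,1]$ is depth, $s$ is training time, and $E_\zeta(\rho)=\int\mathcal L(Z(1),y)\,d\zeta$.

Ding, Chen, Li, and Wright (2021) prove that (2) predicts the loss of a network trained on $N$ samples, to accuracy $\epsilon$ and with confidence $1-\eta$, when $s<S$ and
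$$
M,N>\frac{C(S)}{\epsilon^2\eta},\qquad L>\frac{C(S)}{\epsilon}.
$$
They then take $S$ so large that the PDE has small loss. The strength of the resulting guarantee depends on $C(S)$, which is not quantified. One might hope for a polynomial, or at least for the exponential of a polynomial that is known for two-layer networks. We show that neither bound is possible.

- For $2$-homogeneous $f$ with polynomially bounded derivatives, $C(S)\le\exp(e^{C(1+S)})$ (Theorem 2).
- Changing the data or the initial law by $\exp(-e^{cS})$ can change the loss at time $S$ by almost the entire initial loss (Theorem 3).
- Consequently, each of $M$, $L$, and $N$ must exceed $\exp(e^{cS})$ in the worst case, even for constant accuracy. The bound on $N$ applies to every learning algorithm (Theorem 6).
- For one fixed i.i.d. initialization, the variance in the central limit theorem for the width is at least $\exp(e^{cS})$ (Theorem 8).

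The example combines two tasks. The first is to find the sign of a number that may be very small. In solving it, the network learns to amplify one coordinate by a factor $K$ that reaches $e^{cS}$. The second task is three-bit parity, on which a symmetry prevents any progress. An unused coordinate can break this symmetry, and the learned amplifier raises the *rate* of the resulting instability to about $K$. Perturbations then grow by a factor of about $e^K$.

Section 2 reviews earlier work, and Section 3 gives the assumptions. Section 4 states the upper bound, Section 5 constructs the example, and Section 6 derives the lower bounds.

## 2. Related Work and Perspectives

Mean-field models of deep ResNets were developed by Lu et al. (2020) and Ding et al. (2021, 2022). Barboni et al. (2025) formulated them through conditional optimal transport. For independently initialized layers, Chizat (2025) improved the error to $O(L^{-1}+(ML)^{-1/2})$. Chaintron et al. (2026) and Gibson and Reisinger (2026) give further rates. These works sharpen the dependence on network size at a given training horizon. We study the dependence on the horizon.

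More is known about two-layer networks. For bounded activations, Mei et al. (2019) obtain constants of the form $\exp(CS^3)$. Glasgow et al. (2025) and Glasgow and Bruna (2026) reach longer times under additional hypotheses.

The closest lower bound is due to Wang and Yang (2026). They construct two-layer networks whose limiting loss decays like $s^{-c}$, $0<c<2$, and which leave their limit at a time of order $(\log M)^{2/(2-c)}$. As in our example, an unstable direction affects the prediction quadratically. They also linearize in the frequencies of an atomic initial law, as we do for Theorem 8. Han-Kwan and Nguyen (2016) exhibit instabilities at logarithmic times for Vlasov systems. To our knowledge, no earlier lower bound for mean-field gradient flow grows faster than exponentially in the training time.

Several ingredients are borrowed. Hajjar and Chizat (2023) showed that wide two-layer ReLU networks trained on odd targets reduce to linear models, and we use the same symmetry in every layer. Hyperbolic solutions of linear network dynamics appear in Saxe et al. (2014), and acceleration by depth in Arora et al. (2018). The upper bound follows the particle coupling of Ding et al. (2021), with the constants tracked. Section 6 uses Le Cam's two-point method (see Tsybakov, 2009). The new parts are the learned amplifier and the nonlinear analysis of the instability that it drives.

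## 3. Assumptions and Notation

We solve (2) along characteristics, starting from $\rho_{\rm ini}(\cdot,t)$:
$$
\partial_s\theta=-\int\partial_\theta f(Z(t),\theta)^\top p(t)\,d\zeta,\qquad
\partial_tp=-\int\partial_zf(Z,\theta)^\top p\;\rho(d\theta,t), \tag{3}
$$
with $p(1)=\nabla_z\mathcal L(Z(1),y)$. The loss satisfies
$$
\partial_sE_\zeta=-\int_0^1\mathbb E|\partial_s\theta|^2\,dt. \tag{4}
$$
Under either assumption below, (3) is a locally Lipschitz ODE in the supremum norm. On finite time intervals, (4) bounds the second moment. This bounds $Z$ and $p$, and hence each particle. Solutions are therefore unique and global.

Let $\rho_{\rm ini}(\cdot,t)$ be the law of a random path $\theta(t)$. The initialization of (1) is *tied* if $\theta_{l,k}(0)=\theta_k(l/L)$ for $M$ independent copies of this path. It is *independent* if all $\theta_{l,k}(0)\sim\rho_{\rm ini}(\cdot,l/L)$ are independent. In both cases it is independent of the training sample.

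**Assumption 1 (upper bound).** There is $R\ge1$ with the following properties.

1. The function $f$ is $2$-homogeneous in $\theta$ and has locally Lipschitz first derivatives. Almost everywhere, for $i+j\le2$,
$$
|f|\le R|\theta|^2(1+|z|),\quad|\partial_zf|\le R|\theta|^2,\quad|\partial_\theta^i\partial_z^jf|\le R|\theta|^{2-i}(1+|z|)^R.
$$
2. Inputs satisfy $|x|\le R$. The loss $\mathcal L(\cdot,y)$ is nonnegative and $\mathcal C^2$, with derivatives of order $0,1,2$ bounded by $R(1+|z|)^R$.
3. The initial paths are bounded by $R$ and are $R$-Lipschitz in $t$.

**Assumption 2 (lower bounds).** The state is $z=(z_0,\dots,z_4)\in\mathbb R^5$, with subscripts now denoting coordinates, and $\theta=(u,w)\in\mathbb R^5\times\mathbb R^5$.

1. We have $f(z,\theta)=u\,\varrho\,\sigma(w\cdot z/\varrho)$, where either $\varrho=1$ or $\varrho=|\theta|$, and $f(z,0)=0$.
2. We have $\sigma(v)=v/2+\psi(v)$, where $\psi$ is smooth and even, with bounded derivatives of every positive order. Moreover $\psi(0)\ge0$, $\psi^{(4)}(0)\ne0$, and $\psi'(v)/v$ is positive and strictly decreasing for $v>0$.
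3. Labels are $\pm1$ and $\mathcal L(z,y)=\ell(yz_0)$. Here $\ell\in\mathcal C^2$, $\ell'<0$, $\ell(+\infty)=0$, and $|\ell'(m)|+|\ell''(m)|\le C\min\{1,e^{-m}\}$.
4. Under the law $\rho_0$, the ten coordinates of $\theta$ are i.i.d., bounded, and symmetric, with variance one. We use $\rho_0$ as an initial condition with paths constant in $t$.

Item 2 holds for softplus, GELU, and SiLU. For these, $\psi(v)$ equals $\log(2\cosh\frac v2)$, $\frac v2\operatorname{erf}(v/\sqrt2)$, and $\frac v2\tanh\frac v2$, respectively. Item 3 holds for the logistic loss and for $\mathcal L=\frac12(\tanh z_0-y)^2$. The choice $\varrho=1$ is the usual bias-free block. The choice $\varrho=|\theta|$ is $2$-homogeneous and satisfies Assumption 1.

**Remark 1.** Ding et al. (2021) use the loss $\frac12(g(z)-y(x))^2$. They also assume that $f$ is universal, $\inf|\nabla g|>0$, and $y\in\mathcal C^2$. Our squared-loss example can be placed in this class without changing its dynamics.

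Append two coordinates, replace each labeled point by the input $(x,0,y)$, and take $g(z)=\tanh z_0+z_5$ and $y(x)=x_6$. Add to $(f,0,0)$ the universal $2$-homogeneous activation from Section 3 of their paper, with its own parameters initialized at zero. Its parameter gradient vanishes at zero, so these parameters never move. The functions $f,g,y$ do not depend on $S$.

Thus our lower bounds apply to their approximation and generalization theorems. We do not claim the separation and convergence hypotheses of their zero-loss theorems.

## 4. From Gradient Flow to Finite Networks

Let $\rho(s)$ solve (2) for $\zeta$. Let $\Theta^N_{L,M}(s)$ be the network (1) trained on $N$ independent samples from $\zeta$, with either type of initialization.

**Theorem 2.** *Under Assumption 1, there is $C$, depending only on $R$ and the dimensions, such that for all $s\le S$,*
$$
\mathbb E\big|\mathcal E_\zeta(\Theta^N_{L,M}(s))-E_\zeta(\rho(s))\big|^2\le\exp\big(e^{C(1+S)}\big)\Big(\frac1M+\frac1{L^2}+\frac1N\Big).
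$$

By (4), the second moment is $O(1+S)$. Grönwall's inequality in depth then gives one exponential, and Grönwall's inequality in training time gives another. The proof is in Appendix B. We next show that both exponentials are needed.

## 5. Sensitivity of the Gradient Flow

Assumption 2 holds throughout Sections 5 and 6. We write $\mathbf e_0,\dots,\mathbf e_4$ for the coordinate vectors.

### 5.1 The data and the perturbations

Consider the group
$$
\Gamma=\{\operatorname{diag}(\varepsilon_1\varepsilon_2\varepsilon_3,\varepsilon_1,\varepsilon_2,\varepsilon_3,1):\varepsilon_i=\pm1\}.
$$
Let $[x]$ be the law of the labeled point $(Gx,G_{00})$, with $G$ uniform in $\Gamma$. For $x_*=(0,1,1,1,0)$, the law $[x_*]$ is the three-bit parity problem. Our data are
$$
\zeta=(1-\nu)[x_*]+\sum_{j\ge0}q_j\,[e^{-j}\mathbf e_0],\qquad q_j\ge0,\quad\sum_jq_j=\nu. \tag{5}
$$
We call the second term the *threshold data*. No input uses coordinate $4$.

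Let $\tilde x=x_*+\eta_0\mathbf e_4$, where $\eta_0\in(0,1]$ is a constant fixed in Appendix C. Define
$$
a(\theta)=\frac18\sum_{G\in\Gamma}u_4\,\varrho\,\psi(w\cdot Gx_*/\varrho).
$$
This function is odd, and it is bounded on the support of $\rho_0$. For small $\gamma>0$ we consider three perturbations of the pair $(\rho_0,\zeta)$.

- **(N)** Replace $\zeta$ by $\zeta'=\zeta+\gamma([\tilde x]-[x_*])$.
- **(M)** Replace $\rho_0$ by $(1+\gamma a)\rho_0$.
- **(L)** Use the initial paths $\theta+\gamma h(t)\nabla a(\theta)$ with $\theta\sim\rho_0$, where $h:[0,1]\to[0,1]$ is any continuous function with integral $1/2$.

**Theorem 3.** *For every $\epsilon>0$ there are $c,S_0>0$ with the following property. For $S\ge S_0$ and $\gamma=\exp(-e^{cS})$, there is $\zeta$ of the form (5), with $\nu<1/2$ and $O(S)$ atoms, such that:*

1. *The flow for $(\rho_0,\zeta)$ starts with loss at most $\ell(0)$ and has loss at least $\ell(0)-\epsilon$ for all $s\ge0$.*
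2. *Each of the flows (N), (M), (L) has loss at most $\epsilon$ for all $s\ge S$.*

*The same conclusions hold for a single countably supported $\zeta$, independent of $S$, with $\gamma=\exp(-e^{cS/\log^2S})$.*

In case (N), the loss is measured under $\zeta'$. The proof follows a lemma and a proposition.

### 5.2 The unperturbed flow

**Lemma 4.** *For any data of the form (5), the flow from $\rho_0$ has the forward map*
$$
Z(t)=(e^{\lambda t}x_0,x_1,x_2,x_3,x_4),
$$
*where $\lambda=\lambda(s)$ solves*
$$
\lambda'=\tfrac12\sqrt{1+4\lambda^2}\;\kappa(\lambda),\quad\lambda(0)=0,\qquad
\kappa(\lambda)=\sum_jq_j\,e^{\lambda-j}\,|\ell'(e^{\lambda-j})|. \tag{6}
$$

The proof is in Appendix C. On the parity points, the output coordinate remains zero at all times. Meanwhile the gain $K=e^\lambda$ increases.

### 5.3 Escape of the perturbed flows

**Proposition 5.** *For every $\epsilon>0$ there are $\nu\in(0,1/2)$, with $\nu\ell(0)\le\epsilon/3$, and $n_0$ such that the following holds for all weights $(q_j)$ of total mass $\nu$. Suppose that $n\ge n_0$ and that the solution of (6) reaches $n$ at a time $S_n\le n^2$. Then, for $\gamma=\exp(-e^{n/3})$, each perturbed flow has loss at most $\epsilon$ at time $S_n$.*

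The proof occupies Appendices D and E. It follows two functions of depth. The function $\alpha(t)$ measures how much layer $t$ writes into coordinate $4$. The function $\beta(t)$ measures how much that layer converts coordinate $4$ into a parity signal in coordinate $0$. The margin on the parity points is approximately
$$
K\int_0^1\beta(t)\,e^{-\lambda t}\int_0^t\alpha(t')\,dt'\,dt.
$$
Training performs ascent on this bilinear form, so $(\alpha,\beta)$ grows at rate $K$, up to powers of $1+\lambda$.

**Proof of Theorem 3.** Take $\nu$ from Proposition 5. Part 1 follows from Lemma 4, because the parity points contribute $(1-\nu)\ell(0)$ and the threshold margins are positive.

Let $q_j$ be proportional to $(1+j)^{-1/2}$ for $0\le j\le n$, and zero otherwise. For $\lambda\le n$, the term $j=\lfloor\lambda\rfloor$ in (6) gives
$$
\lambda'\ge c\nu\sqrt{(1+\lambda)/n}.
$$
Hence $S_n\le C_\nu n$. Choose $n=S/C_\nu$. Proposition 5 and the monotonicity of the loss give part 2.

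For the last assertion, take $q_j$ proportional to $1/((1+j)\log^2(2+j))$ for all $j\ge0$. Then $\lambda'\ge c\nu/\log^2(2+\lambda)$, so $S_n\le C_\nu n\log^2n$ for large $n$. Choose $n$ to be a small multiple of $S/\log^2S$. ∎

## 6. Width, Depth, and Sample Size

Say that a random predictor *fails at time $s$* if, with probability at least $1/3$, its population loss differs from that of the mean-field flow at time $s$ by at least $\ell(0)/3$.

**Theorem 6.** *There are $c,S_0>0$ such that the following holds for $s\ge S\ge S_0$, with $\Lambda=\exp(e^{cS})$ and the problems of Theorem 3 for $\epsilon=\ell(0)/12$.*

1. *If $N\le\Lambda$, every algorithm that builds a predictor from $N$ samples fails for $\zeta$ or for $\zeta'$.*
2. *If $M\le\Lambda$, the trained network with tied initialization fails for $\rho_0$ or for its perturbation (M), whatever $L$ and $N$ are. For independent initialization, the same holds if $ML\le\Lambda$.*
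3. *If $L\le\Lambda$, the trained network fails for $\rho_0$ or for a perturbation (L) with $1$-Lipschitz paths, whatever $M$ and $N$ are.*

**Proof.** Take $\gamma$ from Theorem 3 and decrease $c$ so that $\Lambda\le\gamma^{-1/2}$. In each case we couple two experiments so that they produce the same predictor with probability at least $2/3$.

For part 1, the samples can be made equal with probability at least $1-N\gamma$. For part 2, the initial weights can be made equal with probability at least $1-C\Lambda\gamma$. For part 3, take $h(t)=\sin^2(\pi Lt)$. This function vanishes at every $l/L$, so the two finite networks are identical. The paths have Lipschitz constant at most $C\gamma L\le1$.

No predictor is accurate for both problems. Accuracy for the unperturbed problem requires a loss above $\frac7{12}\ell(0)$, and accuracy for the perturbed problem requires a loss below $\frac5{12}\ell(0)$. These requirements are incompatible in part 1 as well, since $\zeta'\ge(1-2\gamma)\zeta$. The two error probabilities therefore sum to at least $2/3$. ∎

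**Corollary 7.** *Take $\varrho=|\theta|$ and fix a sufficiently large $R$. Let $C_*(S)$ be the smallest constant that can replace $\exp(e^{C(1+S)})$ in Theorem 2 for all data and initial paths allowed by Assumption 1. Then, for large $S$,*
$$
\exp(e^{cS})\le C_*(S)\le\exp(e^{CS}).
$$

**Proof.** Combine Theorem 2 with part 1 of Theorem 6 for $M=L=N=\lfloor\Lambda\rfloor$. ∎

Part 1 keeps the initialization fixed. By Remark 1, it bounds from below the constant $C(\rho_{\rm ini},R,S)$ in the generalization theorem of Ding et al. (2021, Section 6). Parts 2 and 3 concern constants that are uniform over initial laws. For the width, the following result dispenses with that uniformity.

**Theorem 8.** *Let $\rho_0$ be uniform on $\{\pm1\}^{10}$. Let $S$ be large and let $\zeta$ be the finitely supported distribution in Theorem 3. Let $Z^M$ be the output at $x_*$, at time $S$, of the infinitely deep network of width $M$ with tied initialization, trained on $\zeta$. Then, as $M\to\infty$,*
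$$
\sqrt M\,Z^M_4\Rightarrow\mathcal N(0,v_S),\qquad v_S\ge\exp(e^{cS}).
$$

The mean-field value of this coordinate is zero. Hence any guarantee that $M>C/(\epsilon^2\eta)$ gives output error at most $\epsilon$ with probability $1-\eta$ requires $C\ge c\,v_S$. To see this, take $\eta=1/2$ and $\epsilon=2\sqrt{C/M}$. The proof of Theorem 8 is at the end of Appendix E.

**Remark 9.** Training on a sample can be much worse than training on the population. Draw $N$ points from $\zeta'$, augment them by $\Gamma$, and run (2) from $\rho_0$. With probability at least $1-N\gamma$, the augmented sample has the form (5). By Lemma 4, the population loss then stays above $(1-\nu-\gamma)\ell(0)$ forever. The population flow reaches loss $\epsilon$ by time $S$, and $\zeta'$ has only $O(S)$ atoms.

## Appendix A. Guide to the Appendices

Appendix B proves Theorem 2. Appendix C describes the symmetries and proves Lemma 4. Appendix D expands the particle velocity around the unperturbed flow. Appendix E proves Proposition 5 and Theorem 8.

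In Appendices C–E, fix $m_*>0$ with $\ell(m_*)\le\epsilon/3$. Constants $c,C$ may depend on $m_*$ and on the objects in Assumption 2. They do not depend on $\nu$, $(q_j)$, $\gamma$, $h$, or $s$. The letter $P$ denotes a quantity $C(1+\lambda)^C$ that may change from line to line. Throughout, $\lambda$ solves (6) and $K=e^\lambda$. We repeatedly use
$$
Pe^{-\lambda/3}\le C,\qquad \kappa\le C\nu,\qquad0\le\lambda'\le C\nu(1+\lambda).
$$
A dot denotes $\partial_t$. Derivatives of norms in $s$ are upper right derivatives.

## Appendix B. Proof of Theorem 2

Write $B$ for quantities bounded by $e^{C(1+S)}$, and $Q$ for quantities bounded by $\exp(e^{C(1+S)})$. Let $\|\theta\|^2$ be $\int_0^1\mathbb E|\theta(t)|^2dt$ in the mean-field model and $(ML)^{-1}\sum|\theta_{l,k}|^2$ in the finite model. In either model, let $\mathcal G_\zeta(\theta)$ be the training velocity. In the finite model its components are $-\int\partial_\theta f(z_l,\theta_{l,k})^\top p_{l+1}\,d\zeta$, where
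$$
p_l=p_{l+1}+\frac1{ML}\sum_k\partial_zf(z_l,\theta_{l,k})^\top p_{l+1},\qquad p_L=\nabla_z\mathcal L(z_L,y).
$$

*Step 1: A priori bounds.* The initial loss is at most $C$. The energy identity and the Cauchy–Schwarz inequality give $\|\theta(s)\|\le R+\sqrt{CS}$ in both models. Work in the ball of radius $R+\sqrt{CS}+1$. There, Grönwall's inequality gives $|z|+|p|\le B$. For $|z|,|\hat z|\le B$, Assumption 1 gives
$$
\begin{aligned}
|f(z,\theta)-f(\hat z,\hat\theta)|&\le R|\theta|^2|z-\hat z|+B(|\theta|+|\hat\theta|)|\theta-\hat\theta|,\\
|\partial_zf(z,\theta)-\partial_zf(\hat z,\hat\theta)|&\le B|\theta|^2|z-\hat z|+B(|\theta|+|\hat\theta|)|\theta-\hat\theta|,\\
|\partial_\theta f(z,\theta)-\partial_\theta f(\hat z,\hat\theta)|&\le B|\theta||z-\hat z|+B|\theta-\hat\theta|.
\end{aligned}
$$
Apply Grönwall's inequality first to $z-\hat z$ and then to $p-\hat p$. Both exponents are at most $R\|\theta\|^2$, since $B$ enters only the source and terminal terms. We obtain
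$$
\sup(|z-\hat z|+|p-\hat p|)+\|\mathcal G_\zeta(\theta)-\mathcal G_\zeta(\hat\theta)\|\le B\|\theta-\hat\theta\|. \tag{7}
$$
Suppose instead that $(\hat z,\hat p)$ is bounded by $B$ and satisfies the discrete recursions up to errors of size $e_l/L$. The same argument applies, with the additional term $BL^{-1}\sum_le_l$. This term is averaged over $\zeta$ in the estimate for the velocity.

*Step 2: Sampling the data.* Let $\theta^N$ be the mean-field flow for the empirical law $\zeta_N$, with the same initial paths as $\theta$. By (7),
$$
\partial_s\|\theta-\theta^N\|\le B\|\theta-\theta^N\|+\|\mathcal G_\zeta(\theta)-\mathcal G_{\zeta_N}(\theta)\|.
$$
The flow $\theta$ does not depend on the sample. The last term is thus the norm of an average of independent centered vectors in a Hilbert space, and its second moment is at most $B/N$. Hence $\mathbb E\|\theta-\theta^N\|^2\le Q/N$. By (7), the same bound holds for the squared difference of the population losses.

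*Step 3: Finite width and depth.* Condition on the sample and consider the mean-field flow for $\zeta_N$. Its particle velocity is $B$-Lipschitz in $\theta$ and vanishes at zero, so all particles are bounded by $Q$. It follows that $Z$, $p$, and the particle velocity on this ball are $Q$-Lipschitz in $t$. Grönwall's inequality in $s$ then shows that the particle paths are $Q$-Lipschitz in $t$. In particular, $\dot Z$ and $\dot p$ are $Q$-Lipschitz.

Let $\hat\theta_{l,k}(s)$ be the image of $\theta_{l,k}(0)$ under this flow at depth $l/L$. Within each layer, these variables are i.i.d. Therefore $(Z(l/L),p(l/L))$ satisfies the discrete recursions for $\hat\theta$ up to errors $e_l/L$, where, for each input,
$$
\mathbb Ee_l^2\le Q(M^{-1}+L^{-2}).
$$
Put $\Delta=\|\Theta^N_{L,M}-\hat\theta\|$ and $\bar e=Q/L+\int L^{-1}\sum_le_l\,d\zeta_N$. The term $Q/L$ accounts for replacing $p(l/L)$ by $p((l+1)/L)$. While $\Delta\le1$, Step 1 gives $\Delta'\le B\Delta+B\bar e$. Thus
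$$
\min\{1,\Delta(s)\}\le Q\int_0^S\bar e\,ds.
$$
At any test point both losses are at most $B$, so they differ by at most $B(\min\{1,\Delta\}+L^{-1}\sum_le_l)$. Integrate over $\zeta$, take second moments, and add the estimate of Step 2. ∎

## Appendix C. Symmetries and the Unperturbed Flow

### C.1 The reduced equations

Write $f=\frac12u(w\cdot z)+F$, where $F=u\varrho\psi(w\cdot z/\varrho)$ is even in $z$ and odd in $\theta$. For a diagonal sign matrix $G$, put $G\theta=(Gu,Gw)$. Then $f(Gz,G\theta)=Gf(z,\theta)$. Define
$$
H(z,\theta)=\frac18\sum_{G\in\Gamma}F(z,G\theta)=\frac18\sum_{G\in\Gamma}GF(Gz,\theta).
$$
This function is even in $z$ and odd in $\theta$. It is $\Gamma$-invariant in $\theta$ and satisfies $H(Gz,\theta)=GH(z,\theta)$. Since $\operatorname{diag}(-1,-1,-1,-1,1)\in\Gamma$, we obtain
$$
H_0,\dots,H_3\text{ are odd in }z_4,\qquad H_0\text{ is odd in }z_0\text{ on }\Pi=\operatorname{span}(\mathbf e_0,\mathbf e_4). \tag{8}
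$$

Note that $a=H_4(x_*,\cdot)$. Hence all our data and initial laws are $\Gamma$-invariant, and by uniqueness so are all four flows. The five diagonal entries of $G$ are distinct characters of $\Gamma$, so $\int u_iw_j\,d\rho=0$ for $i\ne j$. The forward equation becomes
$$
\dot z=Az+V(t,z),\qquad A=\operatorname{diag}\Big(\tfrac12\int u_iw_i\,d\rho\Big),\quad V=\int H\,d\rho.
$$
Let $z$ start at $x$, and let $\dot p=-(A+\partial_zV)^\top p$, now normalized by $p(1)=\mathbf e_0$. Averaging (3) over the orbit shows that $[x]$ contributes, per unit mass, the particle velocity
$$
-\ell'(z_0(1))\,\nabla_\theta\Psi,\qquad\Psi=\tfrac12\sum_ip_iz_iu_iw_i+p\cdot H(z,\theta). \tag{9}
$$

**Proof of Lemma 4.** For $\theta\sim\rho_0$, let $\bar\theta$ have coordinates
$$
\bar u_0=u_0\cosh\tau+w_0\sinh\tau,\qquad\bar w_0=w_0\cosh\tau+u_0\sinh\tau,
$$
with the others unchanged. Its law $\bar\rho$ is even, so $V=0$. Also $A=\operatorname{diag}(\lambda,0,0,0,0)$ with $\lambda=\frac12\sinh2\tau$, and $p=e^{\lambda(1-t)}\mathbf e_0$.

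Every data trajectory has $z_4=0$, so $p\cdot H=0$ by (8). The product $p_0z_0$ is zero for $x_*$ and is $e^{\lambda-j}$ for $e^{-j}\mathbf e_0$. The total velocity is therefore $\frac12\kappa(\lambda)\nabla(u_0w_0)$. Thus $\bar\theta$ solves (3) when $\tau'=\kappa/2$, which is (6). ∎

In particular, $|\bar\theta|^2\le C(1+\lambda)$.

### C.2 Two features

Put $b=\partial_{z_4}H_0(x_*,\cdot)$ and $\tilde b=H_0(\tilde x,\cdot)$. Explicitly,
$$
b=u_0w_4\varphi,\qquad\varphi=\frac18\sum_{G\in\Gamma}G_{00}\,\psi'(w\cdot Gx_*/\varrho).
$$
Reversing the sign of $(u_0,w_0)$ preserves $\bar\rho$ and $a$, and reverses $b$ and $\tilde b$. Consequently,
$$
\int ab\,d\bar\rho=\int\nabla a\cdot\nabla b\,d\bar\rho=\int\nabla a\cdot\nabla\tilde b\,d\bar\rho=0. \tag{10}
$$

**Lemma 10.** *The numbers $c_a=\int|\nabla a|^2d\bar\rho$ and $c_b=\int|\nabla b|^2d\bar\rho$ lie in $[1/P,P]$, and their $s$-derivatives are $O(\nu P)$. Also $\int a^2d\rho_0>0$.*

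**Proof.** The gradients of $a$ and $b$ are bounded by $P$ and are $P$-Lipschitz on the relevant ball. For $\varrho=|\theta|$, this holds because $a$ and $b$ are $2$-homogeneous and smooth away from zero. Since $|\partial_s\bar\theta|\le\nu P$, the upper bounds follow.

Let $v_*>0$ belong to the support of the coordinate law. Consider the event that all ten initial coordinates lie in a small fixed neighborhood of $v_*$. It has positive probability. On it, $\bar u_0,u_4,w_4\ge v_*/2$ and $c\le\varrho\le P$.

Our assumptions give $\psi(v)\ge v\psi'(v)/2\ge cv^2$ on bounded sets. Hence $|a|\ge c/\varrho$ on this event. Next,
$$
\varrho^3\varphi=\frac{w_1w_2w_3}8\int_{[-1,1]^3}\psi^{(4)}\Big(\sum_{i=1}^3v_iw_i/\varrho\Big)dv
$$
is continuous in $(w_1,w_2,w_3,1/\varrho)$, including at $1/\varrho=0$. At $w_1=w_2=w_3=v_*$ it never vanishes. Indeed, $\psi^{(4)}(0)\ne0$, and for finite $\varrho$,
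$$
\varphi=\tfrac14\big(\psi'(3v_*/\varrho)-3\psi'(v_*/\varrho)\big)<0.
$$
By compactness, $|b|\ge c/\varrho^3$ if the neighborhood is small enough. Finally, Euler's identity gives $|\theta||\nabla a|\ge|a|$ and $|\theta||\nabla b|\ge|b|$. Here we apply it in $u$ if $\varrho=1$, and in $\theta$ if $\varrho=|\theta|$. ∎

On the support of $\rho_0$ we have $\nabla\tilde b=\eta_0\nabla b+O(\eta_0^2)$. We fix $\eta_0$ so small that
$$
\int\nabla b\cdot\nabla\tilde b\,d\rho_0>0. \tag{11}
$$

### C.3 An operator in depth

On $L^2(0,1)$ and $L^2(0,1)^2$, define
$$
(T\alpha)(t)=e^{-\lambda t}\int_0^t\alpha,\qquad\mathbf T(\alpha,\beta)=(T^*\beta,T\alpha),\qquad\mu=\|T\|=\|\mathbf T\|.
$$
Both $T$ and $T^*$ map $L^2$ to $L^\infty$ with norm at most one.

**Lemma 11.** *We have $\mu\ge c/(1+\lambda)$. The number $\mu$ is a simple eigenvalue of $\mathbf T$, with a unit eigenvector $U=(U_1,U_2)$ that is positive almost everywhere. The remaining spectrum lies below $(1-c_0)\mu$ for a universal $c_0\in(0,1)$. Moreover, $\|\partial_\lambda U\|\le P$ and $\int U_1\ge\mu/\sqrt2$.*

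**Proof.** After a dilation, $(1+\lambda)T$ is the operator on $L^2(0,1+\lambda)\subset L^2(0,\infty)$ with kernel
$$
e^{-\lambda t/(1+\lambda)}\mathbf 1_{\{t'<t<1+\lambda\}}.
$$
These operators are continuous in Hilbert–Schmidt norm for $\lambda\in[0,\infty]$, with limiting kernel $e^{-t}\mathbf 1_{\{t'<t\}}$.

A compact positive semidefinite operator with an almost everywhere positive kernel has a simple top eigenvalue and a positive eigenfunction (Reed and Simon, 1978, Theorem XIII.43). This applies to the rescaled $T^*T$ on its interval for every $\lambda\in[0,\infty]$. Continuity of singular values and compactness give the bound on $\mu$ and the uniform gap, because the nonzero eigenvalues of $\mathbf T$ are the signed singular values of $T$.

Differentiating the eigenvalue equation gives $\|\partial_\lambda U\|\le\|\partial_\lambda T\|/(c_0\mu)\le P$. Finally, $\|U_1\|^2=\|U_2\|^2=1/2$ and $U_1=T^*U_2/\mu\le1/(\sqrt2\mu)$, which gives the last claim. ∎

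## Appendix D. Expansion of the Particle Velocity

Fix one of the perturbed flows. Label its particles, and those of the unperturbed flow, by points of $\operatorname{supp}\rho_0$. Set
$$
D(s)=\gamma+\sup|\theta(s;t)-\bar\theta(s)|,
$$
where the supremum is over labels and depths. Let $m(s)$ be the output $z_0(1)$ for the input $x_*$. In this appendix we assume that $\nu$ is small and that
$$
D\le\nu e^{-\lambda/3},\qquad|m|\le m_*. \tag{12}
$$

If a function is bounded by $\Lambda_0$ and is $\Lambda_0$-Lipschitz on a ball containing both sets of particles, its integrals against $\rho$ and $\bar\rho$ differ by at most $C\Lambda_0D$. We apply this to $u_iw_i$ and to $\partial_z^jH$. The latter has integral zero under $\bar\rho$. Direct differentiation shows that $\partial_z^jH$ and its $\theta$-gradient are bounded by $P(1+|z|)$ for $j=0,1$, and by $P(1+|z|)^C$ for $j=2$. Hence, for some $\delta=PD\le C\nu$,
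$$
|A-\lambda\mathbf e_0\mathbf e_0^\top|\le\delta,\qquad|V|+|\partial_zV|\le\delta(1+|z|),\qquad|\partial_z^2V|\le\delta(1+|z|)^C. \tag{13}
$$
Define
$$
\alpha(t)=\int a\,d\rho=V_4(t,x_*),\qquad\beta(t)=\int b\,d\rho=\partial_4V_0(t,x_*).
$$
Both are $O(\delta)$. All error terms below are uniform over particles and depths.

**Lemma 12.** *The threshold data contribute the velocity $\frac12\kappa(\lambda)\nabla(u_0w_0)+O(\nu PD)$.*

**Proof.** Consider the input $e^{-j}\mathbf e_0$ and put $\bar m=e^{\lambda-j}$. The stabilizer of this input has fixed space $\Pi$, so $z$ and $p$ remain in $\Pi$. In the region $|z_4|\le1+|z_0|$,
$$
|V_0|+|\partial_4V_0|\le C\delta|z_0|. \tag{14}
$$
For $|z_0|\ge1$ this is (13). For $|z_0|\le1$ it follows from (13) and oddness in $z_0$. While the trajectory is in this region, integration gives
$$
z_0=e^{\lambda t-j}(1+O(\delta)),\qquad|z_4|\le C\delta(1+z_0).
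$$
It therefore never leaves the region.

By (13) and (14), the pair $(e^{-\lambda(1-t)}p_0,p_4)$ solves a linear system whose coefficients are $O(\delta(1+\bar m))$. Its terminal value is $(1,0)$. Thus
$$
|e^{-\lambda(1-t)}p_0-1|+|p_4|\le C\delta(1+\bar m)e^{C\delta(1+\bar m)}\le C\delta e^{\bar m/8}.
$$
By (8), $|\nabla_\theta H_0|\le P(1+|z|)^C|z_0z_4|$ on $\Pi$. Substitution into (9) yields
$$
\nabla_\theta\Psi=\tfrac12\bar m\nabla(u_0w_0)+O(P\delta e^{\bar m/4}).
$$
The margin is $\bar m(1+O(\delta))\ge\bar m/2$. Hence $-\ell'(z_0(1))$ is $O(e^{-\bar m/2})$, and it differs from $|\ell'(\bar m)|$ by $O(\delta\bar me^{-\bar m/2})$. The error per unit mass is therefore $O(P\delta)$. Sum with the weights $q_j$. ∎

**Lemma 13.** *For the input $x_*$,*
$$
\begin{aligned}
\nabla_\theta\Psi&=K(T^*\beta)\nabla a+K(T\alpha)\nabla b+O(PKD^2),\\
m&=K\langle\beta,T\alpha\rangle+O(PKD^3),\\
z_4(1)&=\textstyle\int_0^1\alpha+O(PKD^2).
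\end{aligned}
$$

**Proof.** Let $z_{\max}=\max_t|z(t)|$. By (13), $\dot z=\lambda z_0\mathbf e_0+O(\delta(1+z_{\max}))$. Integrate coordinate $0$ *backward* from $z_0(1)=m$, and integrate the other coordinates forward. This gives $z_{\max}\le C+C\delta(1+z_{\max})$, so $z_{\max}\le C$.

It follows that $z_i-(x_*)_i=O(\delta)$ for $i\ge1$. Since $V_0$ is odd in $z_4$, both $V_0$ and $\partial_iV_0$, $i\le3$, are $O(\delta^2)$ along the trajectory. Integrating coordinate $0$ forward now gives
$$
|z_0|\le C\delta^2e^{\lambda t},\qquad|z-x_*|\le C\delta e^{\lambda t}.
$$
Taylor expansion at $x_*$ gives
$$
\dot z_4=\alpha+O(\delta^2e^{\lambda t}),\qquad\partial_4V_0=\beta+O(\delta^2e^{\lambda t}),\qquad V_0=z_4\big(\beta+O(\delta^2e^{\lambda t})\big).
$$
The first relation proves the third assertion. With $K_t=Ke^{-\lambda t}$, it also gives $K_tz_4=KT\alpha+O(K\delta^2)$. Variation of constants then yields
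$$
m=\int_0^1K_t(1+O(\delta))V_0\,dt=K\langle\beta,T\alpha\rangle+O(K\delta^3).
$$

The adjoint matrix is an $O(\delta)$ perturbation of $\lambda\mathbf e_0\mathbf e_0^\top$, so $p=K_t(\mathbf e_0+O(\delta))$. For $i\ge1$ we therefore have $\dot p_i=-K_t\,\partial_iV_0+O(K\delta^2)$. Thus
$$
p_1,p_2,p_3=O(K\delta^2),\qquad p_4=KT^*\beta+O(K\delta^2).
$$
Every product $p_iz_i$ is $O(K\delta^2)$. Finally,
$$
\nabla_\theta H_0=z_4\big(\nabla b+O(P\delta e^{\lambda t})\big),\qquad\nabla_\theta H_4=\nabla a+O(P\delta e^{\lambda t}).
$$
Insert these into (9) and use $|p_0z_4|+|p_4|\le C\delta K_t$. ∎

**Lemma 14.** *In case (N), the term $\gamma[\tilde x]$ contributes $O(\gamma K)$ to the loss and $O(\gamma e^{C\lambda})$ to the velocity. As $\lambda,D\to0$, this velocity is $\gamma(|\ell'(0)|\nabla\tilde b+o(1))$.*

**Proof.** By (13), $|z|\le CK$. Since $\int|\partial_zf|\,d\rho\le C(1+\lambda)$, we have $|p|\le e^{C(1+\lambda)}$. The bounds follow because $\ell'$ is bounded. As $\lambda,D\to0$, we have $z\to\tilde x$ and $p\to\mathbf e_0$ uniformly, and (9) gives the limit. ∎

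## Appendix E. Proofs of Proposition 5 and Theorem 8

Let $s_*\in(0,\infty]$ be the first time at which one of the inequalities in (12) becomes an equality. It is positive when $\gamma/\nu$ is small. Steps 1–3 concern $s\le s_*$ and require only that $\nu$ and $\gamma/\nu$ be small.

*Step 1: Derive a closed system.* Let $r$ be $|\ell'(m)|$ times the mass of $[x_*]$. By (12), $c\le r\le C$. Differentiate $\alpha=\int a\,d\rho$ and $\beta=\int b\,d\rho$ in $s$, and apply Lemmas 12–14.

The functions $\nabla a\cdot\nabla(u_0w_0)$ and $\nabla b\cdot\nabla(u_0w_0)$ are odd in $\theta$, so the threshold data contribute only $O(\nu PD)$. Replacing $\rho$ by $\bar\rho$ in the parity terms costs $O(PKD^2)$. By (10),
$$
\partial_s\alpha=rKc_aT^*\beta+O(\mathfrak e),\qquad\partial_s\beta=rKc_bT\alpha+O(\mathfrak e),
$$
where, for a fixed $C_0$,
$$
\mathfrak e=P(KD^2+\nu D)+C\gamma e^{C_0\lambda}.
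$$
The last term comes only from Lemma 14. Set
$$
Y=\Big(\frac\alpha{\sqrt{c_a}},\frac\beta{\sqrt{c_b}}\Big),\quad X=\langle Y,U\rangle,\quad W=\|Y-XU\|,\quad\Omega=rK\mu\sqrt{c_ac_b}.
$$
Then $\|Y\|\le PD$ and $K/P\le\Omega\le PK$. By Lemmas 10 and 11, the variation of $c_a$, $c_b$, and $U$ contributes $O(\nu PD)$. After enlarging the constants in $\mathfrak e$, we obtain
$$
|X'-\Omega X|\le\mathfrak e,\qquad W'\le(1-c_0)\Omega W+\mathfrak e,\qquad D'\le P_1\Omega(|X|+W)+\mathfrak e. \tag{15}
$$
Here $P_1=C(1+\lambda)^C\ge1$ is now fixed. The last inequality follows by subtracting the two particle velocities and using the $L^2\to L^\infty$ bounds on $T$ and $T^*$.

Since $\gamma\le D$ and $D(0)\le C\gamma$, we also have the rough bounds
$$
D(s)\le C\gamma\exp\big(Cs\,e^{C\lambda(s)}\big),\qquad|m|\le PKD^2. \tag{16}
$$

*Step 2: Find an invariant cone.* Choose $c_1\le1/2$ so that $\omega=c_1/(1+\lambda)\le\mu/2$. For a large constant $C_1\ge1$, consider the conditions
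$$
W\le\omega X,\qquad D\le8P_1X,\qquad X\ge C_1\gamma e^{C_0\lambda}. \tag{17}
$$
Under (12) and (17),
$$
P(KD^2+\nu D)\le2\nu Pe^{2\lambda/3}D\le C\nu\,\omega\Omega X.
$$
Since $\omega\Omega\ge c$, the other term of $\mathfrak e$ is at most $(C/C_1)\omega\Omega X$. Fix $C_1$ large and take $\nu$ small. Then $\mathfrak e\le\frac14c_0\omega\Omega X$, and so
$$
X'\ge(1-c_0/4)\Omega X\ge\tfrac12\Omega X.
$$
Also $\lambda'\le C\nu\Omega$. We check the three boundaries of (17).

- If $W=\omega X$, then $W'\le(1-\frac34c_0)\omega\Omega X<(1-\frac14c_0-C\nu)\omega\Omega X\le(\omega X)'$.
- If $D=8P_1X$, then $D'\le2P_1\Omega X<(8P_1X)'$.
- If $X=C_1\gamma e^{C_0\lambda}$, then $(\log X)'\ge\Omega/2>C_0\lambda'$.

Thus (17), once satisfied, holds until $s_*$.

*Step 3: Enter the cone.* Fix $s_0\ge1$, and let $\nu\to0$ and $\gamma/\nu\to0$. On $[0,s_0]$ we have $\lambda=o(1)$, and (16) gives $D=O(\gamma)$. Hence $s_*>s_0$ and $\Omega=\Omega_0+o(1)$ for a constant $\Omega_0>0$. By Lemma 14,
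$$
X(0)=\gamma X_0+o(\gamma),\qquad X'=\Omega_0X+\gamma X_1+o(\gamma),
$$
for bounded numbers $X_0,X_1$. These are nonnegative and satisfy $X_0+X_1\ge c$, as we check in each case.

- In case (M), $\alpha(0)=\gamma\int a^2d\rho_0$, and $\beta(0)=0$ by (10). So $X_0\ge c$ and $X_1=0$.
- In case (L), $\alpha(0)=\gamma c_ah+O(\gamma^2)$, and $\beta(0)=O(\gamma^2)$ by (10). We have $h\ge1/4$ on a set of measure at least $1/3$, and $U_1>0$ almost everywhere. So $X_0\ge c$ uniformly in $h$, and $X_1=0$.
- In case (N), $X_0=0$. By (10), (11), and the positivity of $U_2$, we have $X_1\ge c$.

Here $\alpha(0)$ and $\beta(0)$ denote the functions at training time zero. For small $\nu$ and $\gamma/\nu$, integration gives
$$
X(s_0)\ge c\gamma e^{\Omega_0s_0},\qquad\int_0^{s_0}\Omega|X|\,ds\le X(s_0)+o(\gamma).
$$
The other two inequalities in (15) give
$$
W(s_0)\le C\gamma(1+s_0)e^{(1-c_0)\Omega_0s_0},\qquad D(s_0)\le P_1X(s_0)+C\gamma(1+s_0)^2e^{(1-c_0)\Omega_0s_0}.
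$$
These constants $c,C$ do not depend on $s_0$. Choose $s_0$ large, and then choose $\nu$ and $\gamma/\nu$ small. Then (17) holds at $s_0$, and $\lambda(s_0)\le1$.

We record two consequences on $[s_0,s_*]$. First, $\Omega\ge ce^{\lambda/2}$ and $\lambda'\le C(1+\lambda)$. Integrating $(\log X)'\ge\Omega/2$ over the last unit increase of $\lambda$ gives $\log(X/\gamma)\ge ce^{\lambda/2}/(1+\lambda)$ for $\lambda\ge2$. Hence there is $\lambda_0$ such that
$$
X\ge\gamma\exp(2e^{\lambda/3})\qquad\text{whenever }\lambda\ge\lambda_0. \tag{18}
$$
Second,
$$
2\langle\beta,T\alpha\rangle=\sqrt{c_ac_b}\,\langle Y,\mathbf TY\rangle\ge\sqrt{c_ac_b}\,\mu(X^2-W^2)\ge D^2/P.
$$
For small $\nu$, the cubic error in Lemma 13 is absorbed by (12). Therefore
$$
m\ge KD^2/P. \tag{19}
$$

*Step 4: Prove Proposition 5.* Fix $\nu$ small enough for the preceding steps, with $\nu\ell(0)\le\epsilon/3$. Enlarge $\lambda_0$ so that $\nu^2e^{\lambda/3}/P>m_*$ for $\lambda\ge\lambda_0$, with $P$ as in (19). Let $\gamma=\exp(-e^{n/3})$ with $n$ large.

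While $\lambda\le\lambda_0$, we have $s\le S_n\le n^2$. By (16), $D$ and $m$ tend to zero uniformly on this interval as $n\to\infty$. Thus $\lambda$ passes $\lambda_0$ before time $s_*$.

If $s_*\ge S_n$, then (18) gives $X(S_n)\ge\exp(e^{n/3})$. This contradicts $X\le PD\le C$. Hence $s_*<S_n$.

At $s_*$ we cannot have $D=\nu e^{-\lambda/3}$, because (19) would then give $m>m_*$. Since $m>0$, it follows that $m(s_*)=m_*$. The threshold margins are positive by the proof of Lemma 12. Together with Lemma 14, this bounds the loss at $s_*$ by
$$
\ell(m_*)+\nu\ell(0)+C\gamma e^n\le\epsilon.
$$
The loss is nonincreasing, so the same bound holds at $S_n$. ∎

**Proof of Theorem 8.** The network of width $M$ is the solution of (2) started from the empirical frequencies $\pi_M$ of the $1024$ atoms. Write $Z_4^M=\Phi(\pi_M)$, so that $\Phi(\rho_0)=0$.

The unperturbed particles stay away from $\theta=0$. Near their trajectory, (3) is thus a $\mathcal C^1$ ODE for finitely many continuous functions of depth, with $\mathcal C^1$ dependence on the frequencies. Hence $\Phi$ is differentiable at $\rho_0$. Regard its gradient as a function $I$ on the atoms. The multinomial central limit theorem gives the Gaussian limit, with
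$$
v_S=\operatorname{Var}_{\rho_0}(I)\ge\frac{(\int Ia\,d\rho_0)^2}{\int a^2\,d\rho_0},\qquad\int Ia\,d\rho_0=\frac d{d\gamma}\Phi\big((1+\gamma a)\rho_0\big)\Big|_{\gamma=0}.
$$

Keep $S$ and $\zeta$ fixed, and let $\gamma\downarrow0$ in case (M). By (16), $s_*>S$ and $D=O(\gamma)$ on $[0,S]$. Lemma 11 and (17) give
$$
\int_0^1\alpha\ge\sqrt{c_a}\Big(\frac\mu{\sqrt2}X-W\Big)\ge X/P.
$$
We have $\lambda(S)\ge n=S/C_\nu$. By Lemma 13 and (18), the derivative above is at least $\exp(2e^{\lambda(S)/3})/P\ge\exp(e^{n/3})$ for large $S$. This proves the bound on $v_S$. ∎
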